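# THE POSSIBLE GAINS FROM EXTENDING THE BAYES ENVELOPE IN SEQUENCE-COMPOUND ESTIMATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard in the extended sequence-compound problem is the $k$-th order Bayes envelope $R^k(G_n^k)$. Let $\Delta_k$ be the lower limit of $R^k(G_n^k)-R^{k+1}(G_n^{k+1})$, the gain from admitting the observation at lag $k$. We ask which patterns of gains a parameter sequence can produce, in exponential families under squared error loss.

Suppose the parameter set has distinct pairwise sums, as do all two-point sets and almost all finite sets. Then the possible sets $\{k:\Delta_k>0\}$ are exactly the Arf semigroups with $0$ removed. For example, gains at lags 3 and 5 force a gain at lag 7, but not at lag 4.

When the parameter set is also finite, the positive gains decay at most exponentially. In the Normal and Poisson families, $\Delta_k\ge(c\Delta_1)^k$ for every parameter sequence, and two-state Markov chains attain this bound up to the value of $c$.

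Every parameter set with a coincidence of sums carries a sequence that gains at lag 1 only. On a set of positive Lebesgue measure, all sufficiently small gains can be prescribed freely.

## INTRODUCTION

Swain (1965) and Johns (1967) introduced the extended envelopes, and Gilliland and Hannan (1969) proved that they are asymptotically non-increasing in $k$. Yu (1970) attained them, with rates, in the discrete exponential and the Normal families. He noted that for some parameter sequences $\overline{\lim}\,\{R^{k+1}(G_n^{k+1})-R^k(G_n^k)\}<0$. For a given sequence, at which orders $k$ can this happen, and by how much? By Yu's Theorems 3.2 and 4.1, this is also to ask when his procedure of order $k+1$ beats his procedure of order $k$.

Later work on these standards concerns their attainment; see Vardeman (1982), Weissman et al. (2005), and Sivaramakrishnan and Weissman (2008). The results nearest to our question assume that the parameters form a Markov chain. Burke and Rosenblatt (1958) and Spreij (2001) gave criteria for a deterministic or a random function of a finite chain to be Markov. Atar and Zeitouni (1997) and Le Gland and Mevel (2000) showed that the filter forgets exponentially fast. Its rate is described by a gap between Lyapunov exponents (see also Ye, Ma and Qian (2017)). We know of no earlier classification of the gains, and no lower bound on them that is valid for arbitrary sequences.

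Chapter 1 considers where the gains can be. Theorem 1.1 identifies the possible sets of lags with the semigroups that Arf (1948) met in the study of curve singularities (see also Lipman (1971)).

Chapter 2 considers their size. Theorem 2.1 shows that $\Delta_{d_1+\cdots+d_m}$ is at least $\Delta_{d_1}\cdots\Delta_{d_m}$, up to an exponential factor. This limits how fast a filter can forget, with no Markov, mixing or ergodicity assumption.

Chapter 3 shows that the condition on sums is necessary, and treats parameter sets of positive measure. Theorem 3.2 is an analogue, for bounded parameters, of the free choice of partial autocorrelations in a Gaussian process (Ramsey (1974)).

**Notational Conventions.**

When it denotes a set of indices, $[i,j]$ is an interval of integers, empty if $j<i$. Empty products equal 1. A *field* is a bounded Borel function on the parameter set, and $1$ also denotes the constant field.

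## CHAPTER 1

## THE LAGS AT WHICH THE ENVELOPE IMPROVES

### 1.1. Introduction.

Let $\mu\neq0$ be a measure on the line and let $\Theta=\{\theta:\int e^{\theta x}d\mu<\infty\}$. For $\theta\in\Theta$, let $p_\theta(x)=\beta(\theta)e^{\theta x}$ be the corresponding probability density with respect to $\mu$. We estimate $\tau(\theta)$ under squared error loss in either of two cases:

(I) $\mu$ has a Lebesgue density, and $\tau(\theta)=\theta$.

(II) $\mu$ is carried by $\{0,1,2,\ldots\}$ and charges each of these points, and $\tau(\theta)=e^\theta$.

Case (I) includes the Normal family. Case (II) gives the discrete families of Yu, whose parameter is $e^\theta$.

The parameter set $\Omega\subset\Theta$ is compact and has at least two points. It is a *Sidon set* if $a+b=a'+b'$ in $\Omega$ implies $\{a,b\}=\{a',b'\}$.

Given the parameters, the $X_i$ are independent with densities $p_{\theta_i}$. For a distribution $H$ of $(\theta_1,\ldots,\theta_k)$, let $R^k(H)$ be the Bayes risk in estimating $\tau(\theta_k)$ from $X_1,\ldots,X_k$. For a sequence $\underline\theta$ in $\Omega$, let $G_n^k$ be the empirical distribution of the vectors $(\theta_{i-k+1},\ldots,\theta_i)$, $k\le i\le n$. Put

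$$\Delta_k(\underline\theta)=\liminf_{n\to\infty}\{R^k(G_n^k)-R^{k+1}(G_n^{k+1})\},\qquad D(\underline\theta)=\{k\ge1:\Delta_k(\underline\theta)>0\}. \tag{1.1}$$

A *stationary prior* is a shift-invariant law $G$ on $\Omega^{\mathbb Z}$. With $G^k$ the law of $k$ consecutive coordinates, put $\Delta_k(G)=R^k(G^k)-R^{k+1}(G^{k+1})$, and define $D(G)$ as in (1.1).

Call a set $S$ of positive integers *Arf* if

$$j,l\in S,\quad i\in S\cup\{0\},\quad i\le\min(j,l)\quad\Longrightarrow\quad j+l-i\in S. \tag{1.2}$$

We allow $S$ to be empty or to have a common divisor. Intersections of Arf sets are Arf. Taking $i=0$ shows that an Arf set is closed under addition. If non-empty, it is therefore finitely generated, by its least members in the residue classes modulo $\min S$.

### 1.2. Some Useful Results.

The first lemma reduces sequences to stationary priors. Its routine proof is in the appendix.

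**Lemma 1.1.** $R^k$ is weakly continuous. For each $\underline\theta$ there is a non-empty set $\mathcal G$ of stationary priors such that $\Delta_k(\underline\theta)=\min_{G\in\mathcal G}\Delta_k(G)$ for every $k$. For each stationary $G$ there is a $\underline\theta$ with $G_n^k\to G^k$, and hence $\Delta_k(\underline\theta)=\Delta_k(G)$, for every $k$.

We shall use the following uniqueness property.

(U) A finite signed measure on $\mathbb R^n$ with compact support is zero if its Laplace transform vanishes $\mu^n$-a.e.

Indeed, the transform then vanishes on $\{0,1,\ldots\}^n$, by analyticity in case (I), and the Stone–Weierstrass theorem applies.

Fix a stationary prior. For fields $z_i$ and finite $I\subset\mathbb Z$, let

$$F_I(z)=E\prod_{i\in I}z_i(\theta_i),\qquad W_k=F_{[0,k]}F_{[1,k-1]}-F_{[0,k-1]}F_{[1,k]}. \tag{1.3}$$

At the fields $z_i(\theta)=p_\theta(x_i)$, $F_I$ is the density $f_I(x)>0$ of $(X_i)_{i\in I}$.

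**Lemma 1.2.** $\Delta_k(G)=0$ if and only if

$$f_{[0,k]}f_{[1,k-1]}=f_{[0,k-1]}f_{[1,k]}\qquad\mu^{k+1}\text{-a.e.} \tag{1.4}$$

**Proof.** For a distribution $\pi$ on $\Omega$, let $f_\pi=\int p_\theta\,d\pi$, and let $\psi_\pi(x)$ be the posterior mean of $\tau$. In case (I), $\psi_\pi=(\log f_\pi)'$ is analytic on the line. In case (II), $\psi_\pi(x)=f_\pi(x+1)/f_\pi(x)$. Thus $\psi_\pi=\psi_{\pi'}$ a.e. if and only if $f_\pi$ and $f_{\pi'}$ are proportional, that is, equal.

Let $\pi$ and $\pi'$ be the laws of $\theta_k$ given $X_0,\ldots,X_{k-1}$ and given $X_1,\ldots,X_{k-1}$. By orthogonality,

$$\Delta_k(G)=E\{\psi_\pi(X_k)-\psi_{\pi'}(X_k)\}^2. \tag{1.5}$$

The result follows, since $f_\pi(x_k)=f_{[0,k]}/f_{[0,k-1]}$ and $f_{\pi'}(x_k)=f_{[1,k]}/f_{[1,k-1]}$. ∎

Say that $i,j\in I$ are *linked in* $I$ if there is no $A\subset I$ containing $i$ but not $j$ for which $(\theta_l)_{l\in A}$ and $(\theta_l)_{l\in I\setminus A}$ are independent. This is an equivalence relation on $I$. Indices linked in $I$ remain linked in every larger set.

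The next proof combines duplicate variables, as in Ginibre (1970), with the factorization of multilinear polynomials, as in Shpilka and Volkovich (2010).

**Lemma 1.3.** If $\Omega$ is Sidon, then $k\in D(G)$ if and only if $0$ and $k$ are linked in $[0,k]$.

**Proof.** Suppose that $A\ni0$ and $A'\ni k$ split $[0,k]$ into independent parts. Both products in $W_k$ then equal $F_AF_{A'}F_{A\setminus\{0\}}F_{A'\setminus\{k\}}$, so (1.4) holds.

Conversely, assume (1.4). With $(\theta_i')$ an independent copy of $(\theta_i)$,

$$W_k(z)=E\Big[z_0(\theta_0)\{z_k(\theta_k)-z_k(\theta'_k)\}\prod_{i=1}^{k-1}z_i(\theta_i)z_i(\theta_i')\Big].$$

Addition is continuous and one-to-one on the compact set $\{(a,b)\in\Omega^2:a\le b\}$. Hence each field satisfies $z(a)z(b)=\tilde z(a+b)$ for some bounded Borel $\tilde z$.

Put $s_i=\theta_i+\theta_i'$. Let $\zeta$ be the law of $(\theta_0,s_1,\ldots,s_{k-1},\theta_k)$ minus that of $(\theta_0,s_1,\ldots,s_{k-1},\theta'_k)$. Then

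$$W_k(z)=\int z_0\otimes\tilde z_1\otimes\cdots\otimes\tilde z_{k-1}\otimes z_k\,d\zeta .$$

By (1.4), the measure $\zeta$ weighted by the positive function $\beta\otimes\tilde\beta\otimes\cdots\otimes\tilde\beta\otimes\beta$ has Laplace transform zero a.e. So $\zeta=0$ by (U), and $W_k$ vanishes at all fields.

Now restrict the fields to be constant on the cells of a finite Borel partition of $\Omega$. Each $F_I$ becomes a non-zero polynomial, homogeneous of degree one in each group of variables $z_i$, $i\in I$. Since degrees add, each group occurs in exactly one irreducible factor of $F_{[0,k]}$.

Let $P$ be the factor containing $z_0$, and let $A$ be the set of indices occurring in $P$. As $W_k=0$, the prime $P$ divides $F_{[0,k-1]}F_{[1,k]}$. It cannot divide $F_{[1,k]}$, which is free of $z_0$. So it divides $F_{[0,k-1]}$, and $k\notin A$.

Setting the fields on $A$, and then those off $A$, equal to 1 gives $F_{[0,k]}=F_AF_{[0,k]\setminus A}$. Thus the discretized parameters on $A$ are independent of those off $A$. Along a refining sequence of partitions that generates the Borel sets, some $A$ occurs infinitely often. This $A$ shows that $0$ and $k$ are not linked. ∎

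The walks in the next lemma are those familiar from the periodicity theorem of Fine and Wilf (1965).

**Lemma 1.4.** Let $S$ be Arf and $k\ge1$. If some walk from $0$ to $k$ stays in $[0,k]$ and has all its step lengths in $S$, then $k\in S$.

**Proof.** Take such a walk with the fewest steps. Consecutive steps in the same direction could be merged, so the directions alternate. The first and last steps go up.

Suppose there is more than one step, hence at least three. The second is no longer than the first, and the next to last is no longer than the last. So the least length $i$ is attained by a step with two neighbors, of lengths $j,l\ge i$. By (1.2), these three steps can be replaced by one of length $j+l-i$. This contradicts minimality. ∎

### 1.3. Main Result and Examples.

**Theorem 1.1.** Let $\Omega$ be Sidon. A set of positive integers equals $D(\underline\theta)$ for some sequence in $\Omega$ if and only if it is Arf. The same holds for the sets $D(G)$.

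**Proof.** By Lemma 1.1, it suffices to treat stationary priors.

Let $i,j,l$ be as in (1.2) with $S=D(G)$, and let $k=j+l-i$. The points $0,\ j,\ j-i,\ k$ lie in $[0,k]$. By stationarity and Lemma 1.3, each is linked there to the next. Hence $0$ is linked to $k$, and $k\in D(G)$.

Conversely, let $S$ be Arf, with finite generating set $T$. Join two integers by an edge when their distance is in $T$, and toss an independent fair coin for each edge. Fix $a\ne b$ in $\Omega$. Let $\theta_i=b$ if all the edges at $i$ show heads, and let $\theta_i=a$ otherwise. This defines a stationary prior.

Parameters at adjacent vertices are dependent, since they both equal $b$ with twice the product of the separate probabilities. Different components of the graph induced on $[0,k]$ use disjoint sets of coins, and so are independent. Thus $0$ and $k$ are linked in $[0,k]$ exactly when a walk in $[0,k]$ joins them.

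Such a walk exists if $k\in S$, because $k$ is then a sum of members of $T$. It exists only if $k\in S$, by Lemma 1.4. Lemma 1.3 now gives $D(G)=S$. ∎

**Example 1.** If $1\in D$, then every lag is in $D$. If $3,5\in D$, then $7=5+5-3\in D$. So $\{3,5,6,7,8,\ldots\}$ occurs, while the semigroup $\{3,5,6,8,9,\ldots\}$ does not.

**Corollary 1.1.** Let $\Omega$ be Sidon and $G$ stationary. If $(X_i)$ is a Markov chain of some finite order, then the $\theta_i$ are independent.

**Proof.** By Lemma 1.2, $D(G)$ is finite. Being Arf, it is empty. By the proof of Lemma 1.3, every $W_k$ vanishes identically. Induction on $k$ gives $F_{[0,k]}=\prod_iF_{\{i\}}$ at positive fields, and hence at all fields by multilinearity. ∎

**Remark.** Theorem 1.1 also holds for the two-action problem of $N(-1,1)$ against $N(1,1)$ with zero-one loss. The component envelope $R$ is then strictly concave, because the likelihood ratio has support $[0,\infty)$. With $\pi,\pi'$ as in (1.5), the gain is $ER(\pi')-ER(\pi)$, and $\pi'$ is a conditional expectation of $\pi$. The gain therefore vanishes exactly when $\pi=\pi'$ a.s., which is (1.4). The extended envelopes are again continuous, and the loss enters nowhere else.

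## CHAPTER 2

## LOWER BOUNDS FOR THE GAINS

### 2.1. Introduction.

In this chapter $\Omega$ is a finite Sidon set. Fix a stationary prior, and let $K$ be the set of fields with values in $[1,2]$. For $i<j$ and fields in $K$, put

$$Q_{ij}=\frac{F_{[i,j]}F_{[i+1,j-1]}}{F_{[i,j-1]}F_{[i+1,j]}},\qquad \sigma_k=\max_{z_0,\ldots,z_k\in K}|\log Q_{0k}|. \tag{2.1}$$

$Q_{ij}$ is a ratio of two weighted means of $z_j$. Hence $\frac12\le Q_{ij}\le2$ and $\sigma_k<1$. We shall often use

$$\tfrac12|r-1|\le|\log r|\le2|r-1|\qquad(\tfrac12\le r\le2). \tag{2.2}$$

Section 2.2 compares $\Delta_k$ with $\sigma_k^2$. Section 2.3 makes the transitivity of linking quantitative. The difficulty is that the fields which expose one link may weaken another.

Lemma 2.3 joins two links at a cost exponential in their total length. Used alone, it would lose $e^{-Ck\log k}$ over $k$ unit links. Lemma 2.4 finds a lag whose links cannot be much weakened, so that many of them can be joined at once. Proposition 2.1 combines the two.

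### 2.2. Comparison of $\Delta_k$ with $\sigma_k^2$.

**Lemma 2.1.** There is a $C\ge1$, depending only on $\mu$ and $\Omega$, such that $\Delta_k(G)\ge C^{-k}\sigma_k^2$. If $\Theta=\mathbb R$, then also $\Delta_k(G)\le C^k\sigma_k^2$.

**Proof.** Write $F_{[0,k]}=\sum_aA_az_k(a)$ and $F_{[1,k]}=\sum_aB_az_k(a)$, with sums over $\Omega$. Put

$$M_{ab}=A_aB_b-A_bB_a,\qquad N=\sum_{a<b}(\tau(a)-\tau(b))M_{ab}\,z_k(a)z_k(b).$$

At $z_i(\theta)=p_\theta(x_i)$, the difference in (1.5) is $N/(f_{[0,k]}f_{[1,k]})$. Therefore

$$\Delta_k(G)=\int\frac{N^2}{f_{[0,k]}\,f_{[1,k]}^2}\,d\mu^{k+1}. \tag{2.3}$$

The polynomial $N$ is linear in $z_0$ and homogeneous quadratic in each other field. Let $\|\cdot\|$ denote the Euclidean norm of the coefficients of a polynomial.

With $\bar p=\max_ap_a$, the denominator in (2.3) is at most $\bar p(x_0)\prod_{i=1}^k\bar p(x_i)^3$. After this replacement, the integral is a quadratic form in the coefficients of $N$. Its matrix is the Kronecker product of the Gram matrix of $\{p_a\}$ in $L_2(\bar p^{-1}\mu)$ with $k$ copies of that of $\{p_ap_b:a\le b\}$ in $L_2(\bar p^{-3}\mu)$.

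The entries of these Gram matrices are at most $\int\bar p\,d\mu<\infty$. Both matrices are positive definite, by (U) and the Sidon property. So $\Delta_k\ge C_1^{-k}\|N\|^2$.

If $\Theta=\mathbb R$, the Gram matrices formed with $\min_ap_a$ in place of $\bar p$ are finite too, since their integrands are bounded by finite sums of exponentials. This gives $\Delta_k\le C_1^k\|N\|^2$.

It remains to show that $\|N\|\approx\sigma_k$, where $\approx$ means equality within factors $C_2^{\pm k}$ and $C_2$ depends only on $\Omega$ and $\tau$. Our polynomials have degree at most 2 in each of at most $|\Omega|(k+1)$ real variables. By Lagrange interpolation at $1,\frac32,2$ in each variable, $\|P\|\approx\max_K|P|$ for all such $P$.

Write $W_k=\sum_aw_az_k(a)$. Direct calculation gives

$$w_a=\sum_bM_{ab},\qquad M_{ab}\sum_{a'}B_{a'}=w_aB_b-w_bB_a.$$

On $K$ the $B_a$ are non-negative with positive sum, so $|M_{ab}|\le|w_a|+|w_b|$ there. Since $\tau$ is one-to-one,

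$$\|N\|\approx\max_{a,b}\|M_{ab}\|\approx\max_a\|w_a\|\approx\|W_k\|\approx\max_K|W_k|.$$

Finally, $Q_{0k}-1=W_k/(F_{[0,k-1]}F_{[1,k]})$, and the denominator lies in $[1,4^k]$. Thus (2.2) gives $\max_K|W_k|\approx\sigma_k$. ∎

### 2.3. Bounds for $\sigma_k$.

Let $\kappa=1/20000$ and $c=10^{-8}$. We make no attempt to optimize these constants.

**Lemma 2.2.** Let $U,V,V',U'$ be random variables with values in $[1,2]$. Some convex combination $Y$ of $V$, $V'$ and $1$ satisfies

$$\Big|\log\frac{E[UYU']\,E[Y]}{E[UY]\,E[YU']}\Big|\ge\kappa\,|\mathrm{Cov}(U,V)\,\mathrm{Cov}(V',U')|. \tag{2.4}$$

**Proof.** Let $\delta$ be the absolute product of the two covariances. An affine function on $[0,1]$ is below one third of its maximum modulus, in modulus, at no more than one of $0,\frac12,1$. Hence some $Y_0\in\{V,(V+V')/2,V'\}$ has

$$|\mathrm{Cov}(U,Y_0)\,\mathrm{Cov}(Y_0,U')|\ge\delta/9.$$

Let $Y_t=Y_0+t$, and consider the quadratic

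$$P(t)=E[UY_tU']\,E[Y_t]-E[UY_t]\,E[Y_tU'].$$

At $t=-EY_0\in[-2,-1]$ it equals $-\mathrm{Cov}(U,Y_0)\mathrm{Cov}(Y_0,U')$. On $[-2,-1]$, the moduli of the Lagrange weights for the nodes $0,1,2$ have sum at most $6+8+3=17$. So $|P(t)|\ge\delta/153$ for some $t\in\{0,1,2\}$.

Take $Y=Y_t/(1+t)$. The ratio in (2.4) lies in $[\frac12,2]$ and differs from 1 by at least $|P(t)|/64$. The result follows from (2.2), since $153\cdot128<20000$. ∎

To apply the lemma, fix a window $[0,n]$ and write $F=F_{[0,n]}$. For a function $\phi$ of the fields, let $\nabla_i\phi$ be $\phi$ minus its value with $z_i$ replaced by 1. Put

$$J_{ij}=\nabla_i\nabla_j\log F,\qquad\text{so that }J_{0n}=\log Q_{0n}.$$

Let $E_z$ and $\mathrm{Cov}_z$ refer to the prior reweighted by $\prod_i z_i(\theta_i)/F(z)$. The definitions and (2.2) give two facts for fields in $K$.

(a) If $z_i=z_j=1$ and fields $u,v$ are inserted at $i,j$, the resulting $|J_{ij}|$ is at most $2|\mathrm{Cov}_z(u(\theta_i),v(\theta_j))|$.

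(b) If $z_i=z_j=z_l=1$ and fields $u,y,u'$ are inserted at $i,j,l$, the resulting $|J_{il}|$ is the left side of (2.4) under $E_z$, with $U=u(\theta_i)$, $Y=y(\theta_j)$ and $U'=u'(\theta_l)$.

**Lemma 2.3.** For $j,l\ge1$, $\ \sigma_{j+l}\ge c^{\,j+l}\sigma_j\sigma_l$.

**Proof.** Let $k=j+l$ and use the window $[0,k]$. Let $(u,z_1,\ldots,z_{j-1},v)$ maximize $|\log Q_{0j}|$, and let $(v',z_{j+1},\ldots,z_{k-1},u')$ maximize $|\log Q_{jk}|$. For $0\le s\le1$, define

$$z_i^{(s)}=\begin{cases}1+(1-s)(z_i-1),&0<i<j,\\ 1+s(z_i-1),&j<i<k,\\ 1,&i=0,j,k.\end{cases}$$

The functions

$$P_1(s)=F(z^{(s)})^2\,\mathrm{Cov}_{z^{(s)}}(u(\theta_0),v(\theta_j)),\qquad P_2(s)=F(z^{(s)})^2\,\mathrm{Cov}_{z^{(s)}}(v'(\theta_j),u'(\theta_k))$$

are polynomials of degree at most $2k$. By (a) and $F\ge1$, we have $|P_1(0)|\ge\sigma_j/2$ and $|P_2(1)|\ge\sigma_l/2$.

Lemma A.1 of the appendix gives an $s$ with $|P_1(s)P_2(s)|\ge11^{-4k}\sigma_j\sigma_l/4$. Since $F(z^{(s)})\le2^k$, Lemma 2.2 and (b) yield

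$$\sigma_k\ge(\kappa/4)\,22^{-4k}\sigma_j\sigma_l.$$

As $k\ge2$, the coefficient is at least $c^k$. ∎

**Lemma 2.4.** For positive integers $t$ and $d$, there is an $l$ with $td\le l<2td$ and $\sigma_l\ge c^{\,l}\sigma_d^{\,l/d}$.

**Proof.** Let $k=td$ and $\epsilon=1/20$. Choose $j\in[d,2k-1]$ to maximize $\sigma_j\epsilon^{-j}$. Let $m=\lceil k/j\rceil$ and $l=mj$, so that $k\le l<2k$. We use the window $[0,l]$. By telescoping,

$$\log F=\sum_{i=0}^l\log F_{\{i\}}+\sum_{0\le a<b\le l}\log Q_{ab}.$$

Apply $\nabla_i\nabla_{i+j}$. Only terms with $[a,b]\supset[i,i+j]$ survive. The term $\log Q_{i,i+j}$ is unchanged, since it vanishes when either end field is 1.

For $r\ge1$, at most $r+1$ surviving terms have $b-a=j+r$. Each contributes at most $4\sigma_{j+r}\le4\epsilon^r\sigma_j$, by the choice of $j$. Hence, for all fields in $K$,

$$|J_{i,i+j}-\log Q_{i,i+j}|\le4\sigma_j\sum_{r\ge1}(r+1)\epsilon^r\le\sigma_j/2. \tag{2.5}$$

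Let $(v',z_1^*,\ldots,z^*_{j-1},u')$ maximize $|\log Q_{0j}|$. Place $z_1^*,\ldots,z_{j-1}^*$ in the interior of each block $[rj,(r+1)j]$, and keep them there. By (2.5), inserting $v',u'$ at the ends of a block gives $|J_{rj,(r+1)j}|\ge\sigma_j/2$, whatever the fields at the other multiples of $j$.

Let $s_r$ be the maximum of $|J_{0,rj}|$ over the fields at $0,j,\ldots,rj$, with the field 1 at later multiples of $j$. Then $s_1\ge\sigma_j/2$ and $s_m\le\sigma_l$.

For $r<m$, take a maximizer for $s_r$. Let $u,v$ be its fields at $0$ and $rj$, and let $z$ result from replacing these two fields by 1. By (a),

$$|\mathrm{Cov}_z(u(\theta_0),v(\theta_{rj}))|\ge s_r/2,\qquad|\mathrm{Cov}_z(v'(\theta_{rj}),u'(\theta_{(r+1)j}))|\ge\sigma_j/4.$$

Lemma 2.2 and (b) give $s_{r+1}\ge\kappa s_r\sigma_j/8$. Since $\sigma_j\ge\epsilon^j\sigma_d$ and $m\le l/d$, it follows that

$$\sigma_l\ge(\kappa\sigma_j/8)^m\ge(\kappa/8)^m\epsilon^l\sigma_d^m\ge(\kappa\epsilon/8)^l\sigma_d^{\,l/d}.$$

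Finally, $\kappa\epsilon/8\ge c$. ∎

**Proposition 2.1.** Let $k=d_1+\cdots+d_m$ with $1\le d_i\le d$, and let $L=\lceil\log_2 2d\rceil$. Then

$$\sigma_k\ge c^{7Lk}\,\sigma_{d_1}\cdots\sigma_{d_m}.$$

**Proof.** Up to $2d$ summands can be merged in $L$ rounds of pairing. By Lemma 2.3, each round costs at most the factor $c$ raised to their total. Thus

$$\sigma_{k_1+\cdots+k_r}\ge c^{L(k_1+\cdots+k_r)}\sigma_{k_1}\cdots\sigma_{k_r}\qquad(r\le2d). \tag{2.6}$$

We show by induction on $n$ that, for $j\le d$,

$$\sigma_{nj}\ge c^{6Lnj}\sigma_j^n. \tag{2.7}$$

For $n<2j$ this follows from (2.6). For $n\ge2j$, apply Lemma 2.4 to the lag $j$ with $t=\lfloor n/(2j)\rfloor$. It gives an $l$ with $n/4\le l<n$ and $\sigma_l\ge c^l\sigma_j^{l/j}$. By (2.6) with $j$ summands equal to $l$,

$$\sigma_{lj}\ge c^{Llj}\sigma_l^{\,j}\ge c^{2Llj}\sigma_j^{\,l}.$$

Lemma 2.3, the bound $n\le4l$ and the induction hypothesis now give

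$$\sigma_{nj}\ge c^{nj}\sigma_{lj}\,\sigma_{(n-l)j}\ge c^{4lj+2Llj+6L(n-l)j}\sigma_j^n\ge c^{6Lnj}\sigma_j^n.$$

To finish, group the equal $d_i$, apply (2.7) within each group, and merge the at most $d$ groups by (2.6). ∎

### 2.4. Main Results and Example.

**Theorem 2.1.** Let $\Omega$ be a finite Sidon set, and let $\Theta=\mathbb R$, as in the Normal and Poisson families. There is a finite $\lambda$, depending only on $\mu$ and $\Omega$, with the following property. For every parameter sequence or stationary prior, and all positive integers $d_1,\ldots,d_m$ with sum $k$ and maximum $d$,

$$\Delta_k\ge(2d)^{-\lambda k}\,\Delta_{d_1}\cdots\Delta_{d_m}. \tag{2.8}$$

In particular, $\Delta_k\ge(2^{-\lambda}\Delta_1)^k$ for every $k$.

**Proof.** For a stationary prior, Lemma 2.1 and Proposition 2.1 give

$$\Delta_k\ge C^{-2k}c^{14Lk}\prod_i\Delta_{d_i},$$

and $1\le L\le2\log_2 2d$. For a sequence, apply this to a $G\in\mathcal G$ that minimizes $\Delta_k$ in Lemma 1.1, and use $\Delta_{d_i}(G)\ge\Delta_{d_i}(\underline\theta)$. ∎

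The exponential lower bound itself needs no condition on $\Theta$.

**Theorem 2.2.** Let $\Omega$ be a finite Sidon set. For every $\underline\theta$ there is a $\gamma>0$ such that, for each $k$, either $\Delta_k(\underline\theta)=0$ or $\Delta_k(\underline\theta)\ge\gamma^k$.

**Proof.** By Theorem 1.1, $D(\underline\theta)$ has a finite generating set $T$. For $j\in T$, the stationary priors with $\Delta_j(G)\ge\Delta_j(\underline\theta)$ form a weakly compact set containing $\mathcal G$.

The continuous function $\sigma_j$ is positive on this set. For if $\sigma_j=0$, the polynomial $W_j$ vanishes on a cube, hence identically, and $\Delta_j(G)=0$. So there is a $\delta\in(0,1)$ with $\sigma_j\ge\delta$ for all $j\in T$ and $G\in\mathcal G$.

Let $k\in D(\underline\theta)$. Proposition 2.1, with $d=\max T$, and Lemma 2.1 give $\Delta_k(G)\ge(C^{-1}c^{14L}\delta^2)^k$ for all $G\in\mathcal G$. ∎

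**Example 2 (Two-state chains).** Let $\Theta=\mathbb R$ and $\Omega=\{a,b\}$. Let $G$ be the symmetric Markov chain that keeps its state with probability $(1+\rho)/2$, where $0<\rho<1$. Its transition matrix $\Pi$ has determinant $\rho$. With $Z_i=\mathrm{diag}(z_i)$,

$$F_{[0,k]}=\tfrac12\,z_0^{\top}\Pi Z_1\Pi\cdots Z_{k-1}\Pi\,z_k .$$

Since $W_k$ is a $2\times2$ determinant, the product rule for determinants gives

$$W_k=\tfrac14\rho^k\,(z_0(a)-z_0(b))(z_k(a)-z_k(b))\prod_{i=1}^{k-1}z_i(a)z_i(b).$$

By Lemma 2.1 and its proof, $\Delta_k$ equals $\rho^{2k}$ within factors exponential in $k$ and free of $\rho$. Hence $\Delta_k\le(C'\Delta_1)^k$ for all $k$ and $\rho$. The last assertion of Theorem 2.1 is therefore sharp apart from its constant.

## CHAPTER 3

## PARAMETER SETS WITH COINCIDENT SUMS

### 3.1. Introduction.

When $\Omega$ contains a sum of sets, each parameter can be split into summands, and different summands can carry different links. We arrange that the summands are independent a posteriori under a reference prior. This is the device behind the harmoniums of Welling, Rosen-Zvi and Hinton (2005). The perturbations below have the form used by Sarmanov (1966).

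### 3.2. A Family of Stationary Priors.

Let $\mathcal R$ be either $\{1\}$ or the set of all positive integers. Suppose that for each $r\in\mathcal R$ we have finite sets $A_r,A_r'$ of more than $2^{r-1}$ reals each, whose maximum moduli are summable over $r$. Suppose also that, for some $\omega$,

$$\theta(\xi)=\omega+\sum_r(\alpha_r+\alpha_r')\in\Omega\quad\text{for all }\xi=(\alpha_r,\alpha_r')_r\in\prod_r(A_r\times A_r'). \tag{3.1}$$

**Lemma 3.1.** Under (3.1), there are stationary priors $G_\epsilon$, indexed by $\epsilon\in[0,\frac12]^{\mathcal R}$, with $D(G_\epsilon)=\{r\in\mathcal R:\epsilon_r>0\}$. Moreover, $\Delta_k(G_\epsilon)$ depends only on the $\epsilon_r$ with $r\le k$, and is continuous in them.

**Proof.** Let $\nu$ be the law of $\xi$ whose density with respect to the product of the uniform laws is proportional to $1/\beta(\theta(\xi))$.

Choose non-zero functions $g_r:A_r\to[-1,1]$ successively, so that $\int\prod_{r\in T}g_r(\alpha_r)\,d\nu=0$ for every finite non-empty $T\subset\mathcal R$. At stage $r$ this imposes $2^{r-1}$ homogeneous linear equations on more than $2^{r-1}$ unknowns, so the choice is possible. Choose $g_r'$ on $A_r'$ likewise.

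For an interval $I$, give $(\xi_i)_{i\in I}$ the $\nu^I$-density

$$\prod_{r\in\mathcal R}\ \prod_{i:\ i,\,i+r\in I}\{1+\epsilon_r\,g_r(\alpha_{i,r})\,g_r'(\alpha'_{i+r,r})\}. \tag{3.2}$$

The last index of $I$ enters only through the $g'_r$, each at most once. On expanding, we see that the product of the factors containing it integrates to 1. The same holds for the first index, with the $g_r$. So (3.2) defines a consistent, shift-invariant family of probability laws. Let $G_\epsilon$ be the law of $(\theta(\xi_i))_i$. The last assertion of the lemma follows from (3.2) and Lemma 1.1.

Let $f(x)=\int p_{\theta(\xi)}(x)\,d\nu$. Under $\nu$, the posterior of $\xi$ given $x$ has density proportional to $e^{x\theta(\xi)}$ with respect to the uniform product. All its coordinates are therefore independent. The posterior mean of $g_r(\alpha_r)$ is

$$u_r(x)=\sum_{\alpha\in A_r}g_r(\alpha)e^{\alpha x}\Big/\sum_{\alpha\in A_r}e^{\alpha x},$$

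and $u'_r$ is defined similarly. Each coordinate occurs in at most one factor of (3.2), so

$$f_I(x)=\prod_{i\in I}f(x_i)\ \prod_{r\in\mathcal R}\ \prod_{i:\ i,\,i+r\in I}\{1+\epsilon_ru_r(x_i)u_r'(x_{i+r})\}. \tag{3.3}$$

The ratio of the two sides of (1.4) is thus $1+\epsilon_ku_k(x_0)u_k'(x_k)$ for $k\in\mathcal R$, and 1 otherwise. By (U), neither $u_k$ nor $u_k'$ vanishes a.e. Lemma 1.2 now identifies $D(G_\epsilon)$. ∎

### 3.3. Main Results and Example.

**Theorem 3.1.** If $\Omega$ is not Sidon, some sequence in $\Omega$ has $D(\underline\theta)=\{1\}$. Consequently, the conclusion of Theorem 1.1 holds for $\Omega$ if and only if $\Omega$ is Sidon.

**Proof.** Let $a+b=a'+b'$ with $\{a,b\}\ne\{a',b'\}$. Then $a\notin\{a',b'\}$, and (3.1) holds with $\mathcal R=\{1\}$, $\omega=a$, $A_1=\{0,a'-a\}$ and $A_1'=\{0,b'-a\}$. Apply Lemmas 3.1 and 1.1, and note that $\{1\}$ is not Arf. ∎

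**Example 3 (Normal).** In the $N(\theta,1)$ family, take $\omega=0$, $A_1=\{\pm1\}$, $A_1'=\{\pm2\}$ and $\epsilon_1=\frac12$. Let $g_1$ and $g_1'$ be the sign function; both have $\nu$-mean zero by symmetry.

Then $(\theta_i)$ is a dependent Markov chain on $\{\pm1,\pm3\}$ with positive transition probabilities. By (3.3), its observation in white noise is again a first-order Markov chain, with transition density

$$f(y)\{1+\tfrac12\tanh x\,\tanh 2y\}.$$

Thus $R^1>R^2=R^3=\cdots$. Almost every perturbation of the four values makes $\Omega$ Sidon, and the same chain then gains at every lag.

**Theorem 3.2.** Let $\Omega$ have positive Lebesgue measure. There are $\eta_1,\eta_2,\ldots>0$ such that, whenever $0\le\delta_k\le\eta_k$ for all $k$, some sequence in $\Omega$ satisfies

$$\lim_{n\to\infty}\{R^k(G_n^k)-R^{k+1}(G_n^{k+1})\}=\delta_k\quad\text{for all }k.$$

In particular, every set of positive integers is some $D(\underline\theta)$.

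**Proof.** Let $\Omega_0=\Omega$. Suppose $\Omega_n$ is compact with positive measure. By continuity of translation in $L_1$, there is a set $A\ni0$ of any prescribed finite size, and of diameter at most $2^{-n}$, for which

$$\Omega_{n+1}=\bigcap_{\alpha\in A}(\Omega_n-\alpha)$$

has positive measure. Choose $A_1,A_1',A_2,A_2',\ldots$ successively in this way. The $\Omega_n$ are nested and compact, so they share a point $\omega$. All partial sums in (3.1) then lie in $\Omega$, and so do their limits. Lemma 3.1 thus applies with $\mathcal R$ the set of all positive integers.

Let $\eta_k$ be the minimum of $\Delta_k(G_\epsilon)$ over $\epsilon_1,\ldots,\epsilon_{k-1}$ when $\epsilon_k=\frac12$. It is positive by compactness. Also $\Delta_k(G_\epsilon)=0$ when $\epsilon_k=0$. By the intermediate value theorem, $\epsilon_1,\epsilon_2,\ldots$ can be chosen successively so that $\Delta_k(G_\epsilon)=\delta_k$. Lemma 1.1 supplies the sequence. ∎

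**Remark.** For Lebesgue null sets that are not Sidon, such as $\{0,1,2\}$, all Arf sets and the set $\{1\}$ occur. We do not determine the full list of possibilities for these parameter sets.

## APPENDIX

## TWO STANDARD FACTS

### 1. Sequences and Stationary Priors.

**Proof of Lemma 1.1.** With $p=\prod_{i=1}^kp_{\theta_i}(x_i)$,

$$R^k(H)=\int\tau(\theta_k)^2\,dH-\int\frac{(\int\tau(\theta_k)\,p\,dH)^2}{\int p\,dH}\,d\mu^k.$$

The last integrand is weakly continuous in $H$. It is bounded by a constant multiple of the integrable function $\prod_i(e^{x_i\min\Omega}+e^{x_i\max\Omega})$. So $R^k$ is continuous.

Let $\mathcal G$ consist of the stationary $G$ such that, along some subsequence, $G_n^k\to G^k$ for all $k$. By compactness, every subsequence has a further one along which all the $G_n^k$ converge. The limits define a stationary prior, because deleting the first or the last coordinate from $G_n^{k+1}$ gives $G_n^k$ up to $O(1/n)$ in total variation.

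By continuity, $\Delta_k(G)\ge\Delta_k(\underline\theta)$ on $\mathcal G$. A subsequence attaining the lower limit in (1.1) gives equality for some $G$.

Given a stationary $G$, concatenate independent blocks, the $m$-th having law $G^m$. Let $\phi$ be continuous on $\Omega^k$. For $m\ge k$, its sum over the windows inside block $m$ has mean $(m-k+1)\int\phi\,dG^k$ and variance $O(m^2)$.

The first $m$ blocks have total length $m(m+1)/2$. Windows that cross a boundary or lie in an unfinished block number $O(km)$. Kolmogorov's strong law therefore gives $\int\phi\,dG_n^k\to\int\phi\,dG^k$ a.s. Taking a countable dense set of $\phi$ for each $k$ shows that almost every realization is a sequence of the required kind. ∎

### 2. Products of Polynomials.

The argument below is in the manner of Mahler (1960). Maxima are over $0\le s\le1$.

**Lemma A.1.** If $P_1$ and $P_2$ have degree at most $n$, then

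$$\max|P_1P_2|\ge11^{-2n}\max|P_1|\,\max|P_2|.$$

**Proof.** For complex $r$, let $M=\max|s-r|$. If $M\ge2$, then $|s-r|\ge M/2$ throughout $[0,1]$. If $M<2$, then

$$\int_0^1\log|s-r|\,ds\ge\int_0^1\log|s-\tfrac12|\,ds=-\log(2e)\ge\log M-\log(4e).$$

Since $4e<11$, in both cases the integral is at least $\log M-\log11$.

We may assume that neither polynomial is zero. Factoring each into linear factors gives $\int_0^1\log|P_i|\ge\log\max|P_i|-n\log11$. Adding the two inequalities proves the lemma. ∎
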